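\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\RRR}{\overline{\mathbb{R}}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\T}[1]{\ensuremath{(\mathrm{T}_{#1})}}

\begin{document}

\title[Rectangles in the imprecise Sklar's theorem]{How many rectangles does the imprecise Sklar's theorem need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Omladi\v{c} and Stopar characterized the pairs of bivariate quasi-distributions with common margins that come from a coherent imprecise copula. Their criterion involves all finite unions of rectangles, and we determine how far the number of rectangles can be reduced. If one margin takes at most four values, single rectangles suffice, so that the four axioms of Montes et al.\ characterize coherence. If it takes five values, these axioms still guarantee a distribution between the bounds, and unions of at most five rectangles decide coherence. In both results the other margin is arbitrary. When the other margin takes infinitely many values, the results are optimal: for five values four rectangles do not decide coherence, and for six or more values no fixed number of rectangles guarantees even one distribution between the bounds. For margins with six and $n$ values, the number of rectangles needed in the worst case grows exponentially with $n$.
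\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Sklar's theorem \cite{Skla} separates a joint distribution into its margins and a copula (see \cite{DuSe,Nels}). When the dependence is only partly known, one may replace the copula by a lower and an upper bound. Montes, Miranda, Pelessoni and Vicig \cite{MoMiPeVi} called such a pair an \emph{imprecise copula} if it has the boundary values of a copula and satisfies four inequalities, (IC1)--(IC4), on every rectangle. They asked whether the two bounds are then the envelopes of the copulas between them, a property now called \emph{coherence}. Omladi\v{c} and Stopar \cite{OmSt1} showed that there may be no copula between the bounds at all. In the language of imprecise probability, the pair need not \emph{avoid sure loss}.

In \cite{OmSt2} the same authors obtained a Sklar's theorem for \emph{restricted $p$-boxes}, which are pairs $A\leqslant B$ of quasi-distributions with common margins $F_X,F_Y$. Such a pair comes from a coherent imprecise copula exactly when it passes a certain test for every finite union of rectangles. The tests for single rectangles are the axioms (IC1)--(IC4). Criteria with unbounded unions were later given in higher dimensions and for more general bounds \cite{OmSt3,Klem}. Coherence is known to follow from the four axioms in special cases, such as bivariate $p$-boxes with a binary variable \cite{PeViMoMi} and discrete imprecise copulas whose bounds come from dense alternating sign matrices \cite{KoPe,KoPeSt}. General alternating sign matrices give further counterexamples \cite{KoPeSt}.

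The criterion of \cite{OmSt2} is the same for all margins. We ask for which margins it can be cut down to unions of boundedly many rectangles. Suppose that $F_Y$ takes infinitely many values, as it does when it is continuous on $\RRR$. The least number of rectangles that suffices is then given by the following table (Theorem \ref{thm:main}).
\[
\begin{array}{l|ccc}
\text{number of values of }F_X & \text{at most }4 & 5 & \text{at least }6\\ \hline
\text{for avoiding sure loss} & 1 & 1 & \text{none suffices}\\
\text{for coherence} & 1 & 5 & \text{none suffices}
\end{array}
\]
The upper bounds in the table hold for every $F_Y$ (Theorem \ref{thm:sklar}). The question of Montes et al.\ has a positive answer for all margins with $m$ and $n$ values precisely when $\min\{m,n\}\leqslant4$. For each fixed $m\geqslant6$, the number of rectangles needed for the worst margins is exponential in $n$ (Theorem \ref{thm:finite}). In the last column of the table no other axioms involving boundedly many points can characterize coherence either (Corollary \ref{cor:local}).

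We borrow two standard techniques. One is the preservation of supermodularity under maximization \cite{Topk}. The other is the closure of systems of difference constraints \cite{DeMePe} and of their octagonal analogues \cite{Mine}. What we need from them is proved below.

Section \ref{sec:discrete} reduces the problem to real functions on finite grids without boundary conditions. Section \ref{sec:tools} solves the reduced problem on grids with three or four vertical lines; the key step turns four lines into a monotone path problem in the plane. Section \ref{sec:sklar} contains the resulting Sklar type theorem and three examples showing that it is sharp.

\section{Discrete vs.\ general restricted $p$-boxes}\label{sec:discrete}

We use the terminology of \cite{OmSt2}. The word ``increasing'' is meant in the weak sense, and vectors are compared coordinatewise. A rectangle $R$ has corners $\mathbf a,\mathbf b,\mathbf c,\mathbf d$, listed counterclockwise from the southwest one, and its volume with respect to a function $F$ is
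\[
V_F(R)=F(\mathbf a)+F(\mathbf c)-F(\mathbf b)-F(\mathbf d).
\]
Let $F:\RRR^2\to[0,1]$ vanish when one of its arguments is $-\infty$, and let $F(\infty,\infty)=1$. It is a \emph{distribution} if all volumes are nonnegative, and a \emph{quasi-distribution} if this holds for the rectangles meeting the boundary of $\RRR^2$. No continuity is assumed. A margin \emph{takes $m$ values} if its range has $m+1$ elements, and it \emph{takes infinitely many values} if its range is infinite.

A \emph{restricted $p$-box} is a pair $A\leqslant B$ of quasi-distributions with the same margins $F_X,F_Y$. It \emph{avoids sure loss} if some distribution lies between $A$ and $B$. It is \emph{coherent} if, in addition, $A$ and $B$ are the pointwise infimum and supremum of these distributions. A \emph{coherent imprecise copula} is defined in the same way, using quasi-copulas and copulas.

Now let $A\leqslant B$ be any real functions on a product of two subsets of $\RRR$. A \emph{union} $R$ is a formal disjoint union of finitely many rectangles, which may overlap or be repeated. We write $|R|$ for their number and $V_F(R)$ for the sum of their volumes. Degenerate rectangles have volume zero and are discarded. The multiplicities $m_R$ are defined by $V_F(R)=\sum_\zz m_R(\zz)F(\zz)$, and
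\[
L^{(A,B)}(R)=\sum_{m_R(\zz)>0}m_R(\zz)B(\zz)+\sum_{m_R(\zz)<0}m_R(\zz)A(\zz).
\]
We say that $(A,B)$ \emph{passes the test $R$} if
\begin{equation}\label{eq:test}
L^{(A,B)}(R)\geqslant |m_R(\zz)|\,\bigl(B(\zz)-A(\zz)\bigr)\quad\text{for all }\zz .
\end{equation}
For $N\geqslant1$ we consider the following condition.
\begin{description}
\item[\T{N}] The pair $(A,B)$ passes every test $R$ with $|R|\leqslant N$.
\end{description}
For a single rectangle, the four corners $\zz$ in \eqref{eq:test} give the four axioms (IC1)--(IC4). Thus \T{1} is the condition of Montes et al.

We need two results of \cite{OmSt2}. By \cite[Theorem 4]{OmSt2}, every quasi-distribution, respectively distribution, has the form $C(F_X,F_Y)$ for a quasi-copula, respectively copula, $C$. By \cite[Theorem 12]{OmSt2}, the following are equivalent for a restricted $p$-box $(A,B)$:
\begin{enumerate}[(1)]
\item it passes all tests;
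\item it is coherent;
\item $A=P(F_X,F_Y)$ and $B=Q(F_X,F_Y)$ for a coherent imprecise copula $(P,Q)$.
\end{enumerate}
(The first condition is written there as $B-A\leqslant P_O^{(A,B)}$ and $B-A\leqslant P_M^{(A,B)}$.)

\begin{lemma}\label{lem:test}
A pair $(A,B)$ passes the test $R$ if and only if for every point $\zz$ and every $c\in\{A(\zz),B(\zz)\}$ there is a real function $F$ with $A\leqslant F\leqslant B$, $F(\zz)=c$ and $V_F(R)\geqslant0$.
\end{lemma}

\begin{proof}
Maximize $V_F(R)$ subject to $A\leqslant F\leqslant B$ and $F(\zz)=c$. The maximum is $L^{(A,B)}(R)$ for one choice of $c$, and it is $L^{(A,B)}(R)-|m_R(\zz)|(B(\zz)-A(\zz))$ for the other.
\end{proof}

\begin{lemma}\label{lem:pull}
Condition \T{N} is preserved by substituting increasing functions for the two variables, and by bilinear interpolation from a mesh in $[0,1]^2$.
\end{lemma}

\begin{proof}
Increasing substitutions send rectangles to possibly degenerate rectangles, so the first claim follows from Lemma \ref{lem:test}. For $0<\theta<1$, round a number between consecutive mesh coordinates $x<x'$ up to $x'$ if it is at least $(1-\theta)x+\theta x'$, and down to $x$ otherwise. This is an increasing map. Bilinear interpolation is the average of such substitutions, with independent uniform parameters for the two variables. The inequalities \eqref{eq:test} are linear in $(A,B)$, so they survive averaging.
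\end{proof}

We may therefore view a restricted $p$-box as a pair of functions on $\Ran F_X\times\Ran F_Y$, both restrictions of quasi-copulas, without affecting \T{N}. An \emph{inner grid} is a product $U\times V$ of nonempty finite sets $U\subseteq\Ran F_X\cap(0,1)$ and $V\subseteq\Ran F_Y\cap(0,1)$. A \emph{solution} on a grid is a real function between $A$ and $B$ that gives nonnegative volume to all rectangles of that grid. A solution need not be monotone or Lipschitz. The next lemma shows that these properties can be recovered afterwards.

\begin{lemma}\label{lem:inner}
A restricted $p$-box $(A,B)$ avoids sure loss if every inner grid carries a solution. It is coherent if on every inner grid $A$ and $B$ are the pointwise minimum and maximum of the solutions.
\end{lemma}

\begin{proof}
If there is no inner grid, then $A=B=F_XF_Y$. Otherwise, let $G$ be a solution on $U\times V$ and put
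\[
\widetilde G(\zz)=\max_{\ww\in U\times V}\bigl(G(\ww)-\rho(\ww,\zz)\bigr),\qquad \rho(\ww,\zz)=(w_1-z_1)^++(w_2-z_2)^+ .
\]
This function is increasing and $1$-Lipschitz in each variable. So is $B$, and therefore $G\leqslant\widetilde G\leqslant B$ on the grid. Convexity of $t\mapsto t^+$ gives
\[
\rho(\ww\vee\ww',\zz\vee\zz')+\rho(\ww\wedge\ww',\zz\wedge\zz')\leqslant\rho(\ww,\zz)+\rho(\ww',\zz').
\]
Take for $\ww,\ww'$ the maximizers belonging to $\zz,\zz'$. Since $G$ has nonnegative volumes, we get $\widetilde G(\zz\vee\zz')+\widetilde G(\zz\wedge\zz')\geqslant\widetilde G(\zz)+\widetilde G(\zz')$. Hence $\widetilde G$ is a solution.

Adjoin $0$ and $1$ to $U$ and $V$, and give $\widetilde G$ the boundary values of a copula. The four corner cells have nonnegative volume because $A$ and $B$ obey the Fr\'echet--Hoeffding bounds. The other new cells have nonnegative volume by monotonicity and the Lipschitz property. Bilinear interpolation gives a copula $C$ with $G\leqslant C\leqslant B$ on $U\times V$. Applying the same argument after the reflection $G(x,y)\mapsto y-G(1-x,y)$ gives a copula $C'$ with $A\leqslant C'\leqslant G$ there.

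The set of copulas is compact, and any finitely many inner grids lie in a common one. So there is a copula between $A$ and $B$ on all inner grids. Under the second assumption it can also be required to attain a chosen bound at a chosen inner point. On the boundary of $[0,1]^2$ all quasi-copulas agree, and the lemma follows.
\end{proof}

We also need to turn examples on a grid into restricted $p$-boxes. Let
\[
\Gamma=\{0,\dots,k\}\times\{1,\dots,q\},
\]
let $\Omega$ be a set of cells of $\Gamma$, and let $A_0\leqslant B_0$ be real functions on $\Gamma$. A union \emph{lies in $\Omega$} if its rectangles cover only cells of $\Omega$. An \emph{$\Omega$-solution} is a function between $A_0$ and $B_0$ with nonnegative volume on each cell of $\Omega$.

\begin{lemma}\label{lem:embed}
Suppose that $(A_0,B_0)$ passes every test $R$ lying in $\Omega$ with $|R|\leqslant N$. Suppose that the margins $F_X,F_Y$ have an inner grid with coordinates $x_0<\dots<x_k$ and $y_1<\dots<y_q$ such that
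\begin{equation}\label{eq:room}
(x_k-x_0)+(y_q-y_1)<1 .
\end{equation}
Then there is a restricted $p$-box with these margins that satisfies \T{N} and has the following properties.
\begin{enumerate}[(a)]
\item If there is no $\Omega$-solution, it does not avoid sure loss.
\item If $B_0$ is not the supremum of the $\Omega$-solutions, it is not coherent.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\Gamma$ with the inner grid, and adjoin the coordinates $0$ and $1$ to obtain a mesh. We first find a discrete copula $H$ on this mesh whose cells of volume zero are exactly those of $\Omega$. Put $a=x_k-x_0$ and $b=y_q-y_1$. Consider the density that equals
\[
0,\qquad \frac1{1-b},\qquad\frac1{1-a},\qquad\frac{1-a-b}{(1-a)(1-b)}
\]
according as both, only the first, only the second, or neither of the conditions $x\in[x_0,x_k]$ and $y\in[y_1,y_q]$ hold. It has uniform margins and gives positive mass to every boundary cell. For each cell of $\Gamma$ outside $\Omega$, add a small mass to this cell and to the southwest corner cell of the mesh, and subtract it from the two boundary cells that share a row with one of them and a column with the other. This produces $H$.

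Extend $A_0$ and $B_0$ by zero to the boundary, and consider $(H+\varepsilon A_0,H+\varepsilon B_0)$ with $\varepsilon>0$. Let $|R|\leqslant N$. If $R$ lies in $\Omega$, this pair passes the test $R$ by assumption. If not, then $V_H(R)>0$, and the pair passes the test for small $\varepsilon$. There are only finitely many such $R$. For the same reason both functions are discrete quasi-copulas for small $\varepsilon$.

Their bilinear interpolations are quasi-copulas \cite[Proposition 4]{OmSt1}. Composing them with the margins gives a restricted $p$-box, which satisfies \T{N} by Lemma \ref{lem:pull}. If it contains the distribution $C(F_X,F_Y)$, then $(C-H)/\varepsilon$ is an $\Omega$-solution on $\Gamma$. This proves (a) and (b).
\end{proof}

\textbf{Remark.} If $F_X$ takes at least $k+2$ values and $F_Y$ takes infinitely many, then an inner grid satisfying \eqref{eq:room} exists for every $q$. Indeed, $x_k-x_0<1$, and an infinite subset of $(0,1)$ contains sets of $q$ points of arbitrarily small diameter.

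\section{Building solutions on narrow grids}\label{sec:tools}

Throughout this section $A\leqslant B$ are real functions on $\Gamma=\{0,\dots,k\}\times\{1,\dots,q\}$ that satisfy \T{1}. The points with second coordinate $t$ form \emph{level} $t$. The \emph{increments} of a function $F$ are
\[
h_i(t)=F(i,t)-F(i-1,t),\qquad i=1,\dots,k .
\]
For an interval $I=\{i+1,\dots,j\}$ and any vector $h$ we write $h_I=\sum_{\nu\in I}h_\nu$, with abbreviations such as $h_{12}=h_1+h_2$. If $r\leqslant t$, then $h_I(t)-h_I(r)$ is the volume of a possibly degenerate rectangle. So a function between $A$ and $B$ is a solution exactly when its vectors $h(t)$ increase with $t$.

Let $\alpha$ and $\beta$ be the increments of $A$ and $B$, and put
\[
a_I(t)=A(j,t)-B(i,t),\qquad b_I(t)=B(j,t)-A(i,t).
\]
In this notation \T{1} reads
\begin{equation}\label{eq:IC}
a_I(r)\leqslant\alpha_I(t),\,\beta_I(t)\leqslant b_I(s)\qquad\text{for }r\leqslant t\leqslant s .
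\end{equation}
Define the increasing functions
\[
l_I(t)=\max_{r\leqslant t}a_I(r),\qquad u_I(t)=\min_{s\geqslant t}b_I(s),
\]
and let $E(t)$ be the set of $h\in\mathbb R^k$ with $l_I(t)\leqslant h_I\leqslant u_I(t)$ for all intervals $I$. By \eqref{eq:IC} it contains $\alpha(t)$ and $\beta(t)$.

Every $h\in E(t)$ is the vector of increments of a function on level $t$ that lies between $A$ and $B$. Indeed, each point of the level confines the additive constant to an interval, and the inequalities $a_I(t)\leqslant h_I\leqslant b_I(t)$ say that these intervals meet pairwise. Consequently, \emph{every increasing sequence $h(t)\in E(t)$ gives a solution}, and the constants may be chosen independently on each level.

We shall use the two symmetries
\[
S_1F(i,t)=-F(i,q+1-t),\qquad S_2F(i,t)=F(k-i,q+1-t).
\]
Both preserve solutions and Conditions \T{N}, and both reverse the order of levels. The first exchanges the roles of the two bounds, while the second does not.

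Call a system of numbers $l_I\leqslant u_I$ \emph{tight} if
\begin{equation}\label{eq:tight}
l_J+l_K\leqslant l_I\leqslant l_J+u_K\leqslant u_I\leqslant u_J+u_K
\end{equation}
whenever the interval $I$ is the disjoint union of intervals $J$ and $K$, in either order. Put $d(i,i)=0$, and put $d(i,j)=u_I$ and $d(j,i)=-l_I$ for $I=\{i+1,\dots,j\}$. Then tightness says precisely that $d$ satisfies the triangle inequality.

\begin{lemma}\label{lem:tight}
For every $t$ the system $l_I(t)\leqslant u_I(t)$ is tight.
\end{lemma}

\begin{proof}
On every level, $a_I-a_J$ equals either $\alpha_K$ or $\beta_K$. Hence \eqref{eq:IC} gives
\[
a_K(r')\leqslant a_I(r)-a_J(r)\leqslant u_K(t)\qquad\text{for }r'\leqslant r\leqslant t .
\]
The left inequality, together with its version with $J$ and $K$ exchanged, gives $l_J+l_K\leqslant l_I$. The right one gives $l_I\leqslant l_J+u_K$. The remaining two inequalities follow by $S_1$.
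\end{proof}

\begin{proposition}\label{prop:three}
Let $k=2$. For every level there is a solution that agrees with $A$ on this level, and there is one that agrees with $B$.
\end{proposition}

\begin{proof}
By $S_1$, it suffices to show that below each $g\in E(t+1)$ there is an $h\in E(t)$. We can then extend $\alpha$ or $\beta$ from the given level in both directions.

Omit the argument $t$ and note that $g_I\geqslant l_I$ for all $I$. Consider the box $l_i\leqslant h_i\leqslant\min\{g_i,u_i\}$, $i=1,2$. At its lowest point $h_{12}=l_1+l_2\leqslant u_{12}$. At its highest point $h_{12}\geqslant\min\{g_{12},\,u_1+l_2,\,l_1+u_2\}\geqslant l_{12}$. So the box contains a point with $l_{12}\leqslant h_{12}\leqslant u_{12}$.
\end{proof}

From now on let $k=3$. Given a tight system with polytope $E$, put
\[
\sigma^-=l_{123}-u_2,\quad\sigma^+=u_{123}-l_2,\quad\delta^-=l_{12}-u_{23},\quad\delta^+=u_{12}-l_{23}.
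\]
Its \emph{octagon} $O$ consists of the points $y=(y_1,y_3)$ of the box $[l_1,u_1]\times[l_3,u_3]$ that satisfy the \emph{sum conditions} and the \emph{difference conditions}
\[
\sigma^-\leqslant y_1+y_3\leqslant\sigma^+,\qquad\delta^-\leqslant y_1-y_3\leqslant\delta^+ .
\]
Write $\pi(h)=(h_1,h_3)$. Part (c) of the next lemma is what allows us to forget the middle increment.

\begin{lemma}\label{lem:octagon}
The following hold for every tight system.
\begin{enumerate}[(a)]
\item $\pi(E)=O$.
\item The points $(l_1,u_3)$ and $(u_1,l_3)$ satisfy the sum conditions, and the points $(l_1,l_3)$ and $(u_1,u_3)$ satisfy the difference conditions. In particular, the center of the box belongs to $O$.
\item Let $g_I\geqslant l_I$ for all $I$, and let $y\in O$ satisfy $y\leqslant\pi(g)$. Then there is an $h\in E$ with $h\leqslant g$ and $y\leqslant\pi(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
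(a) Fix $(h_1,h_3)$ in the box. The four intervals containing $2$ give four lower and four upper bounds for $h_2$, which have to be compared. Four of the sixteen comparisons read $l_I\leqslant u_I$. Eight involve only one of $h_1,h_3$ and follow from \eqref{eq:tight}. The last four are the sum and difference conditions.

(b) By \eqref{eq:tight} we have $l_{123}\leqslant l_1+u_2+u_3$ and $l_1+l_2+u_3\leqslant u_{123}$. Also,
\[
l_{12}-u_{23}\leqslant(l_1+u_2)-(u_2+l_3)\quad\text{and}\quad l_{12}-u_{23}\leqslant(u_1+l_2)-(l_2+u_3).
\]
The other inequalities follow by exchanging the indices $1$ and $3$. The center is the midpoint of both pairs of points.

(c) Choose $e\in E$ with $\pi(e)=y$. If $e_2\leqslant g_2$, take $h=e$. Otherwise $l_2\leqslant g_2<e_2\leqslant u_2$, and we put $h_2=g_2$. We need $h_i\in[p_i,p_i']$ for $i=1,3$, where
\begin{align*}
p_1&=\max\{y_1,\,l_{12}-g_2\},& p_1'&=\min\{g_1,\,u_1,\,u_{12}-g_2\},\\
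p_3&=\max\{y_3,\,l_{23}-g_2\},& p_3'&=\min\{g_3,\,u_3,\,u_{23}-g_2\},
\end{align*}
such that $l_{123}\leqslant h_1+g_2+h_3\leqslant u_{123}$. We have $p_1\leqslant p_1'$, because $y_1+g_2\leqslant e_{12}\leqslant u_{12}$, $l_{12}\leqslant g_{12}$ and $l_{12}\leqslant u_1+l_2\leqslant u_1+g_2$. Similarly $p_3\leqslant p_3'$. It remains to show that
\[
p_1+g_2+p_3\leqslant u_{123}\qquad\text{and}\qquad p_1'+g_2+p_3'\geqslant l_{123}.
\]
If $(p_1,p_3)=y$, the first sum is at most $e_{123}\leqslant u_{123}$. If $p_1=l_{12}-g_2$, it is at most $l_{12}+u_3\leqslant u_{123}$. If $(p_1',p_3')=\pi(g)$, the second sum is $g_{123}\geqslant l_{123}$. If $p_1'=u_1$, it is at least $u_1+l_{23}\geqslant l_{123}$. If $p_1'=u_{12}-g_2$, it is at least $u_{12}+l_3\geqslant l_{123}$. The other cases are symmetric.
\end{proof}

Let $O(t)$ be the octagon of $E(t)$.

\begin{proposition}\label{prop:lift}
Let $k=3$.
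\begin{enumerate}[(a)]
\item Let $y(t)\in O(t)$ be an increasing sequence. Then every $h\in E(t_0)$ with $\pi(h)=y(t_0)$ extends to an increasing sequence $h(t)\in E(t)$, $1\leqslant t\leqslant q$.
\item A solution exists.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $h(t+1)\in E(t+1)$ and $\pi(h(t+1))\geqslant y(t+1)$. Lemma \ref{lem:octagon}(c) gives an $h(t)\in E(t)$ with $h(t)\leqslant h(t+1)$ and $\pi(h(t))\geqslant y(t)$. This constructs the sequence below $t_0$, and $S_1$ gives the part above $t_0$. For (b), let $y(t)$ be the center of the box on level $t$. It increases with $t$ and lies in $O(t)=\pi(E(t))$.
\end{proof}

To attain a prescribed bound we have to know which points of $O(t)$ lie on an increasing sequence. This is where unions of five rectangles enter.

\begin{proposition}\label{prop:five}
Let $k=3$ and assume \T{5}. Then $A$ and $B$ are the pointwise minimum and maximum of the solutions.
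\end{proposition}

\begin{proof}
Put $\sigma(t)=\max_{s\leqslant t}\sigma^-(s)$ and $\tau(t)=\min_{s\geqslant t}\sigma^+(s)$. Define $\lambda=(\lambda_1,\lambda_3)$ and $\mu=(\mu_1,\mu_3)$ by
\begin{align*}
\lambda_1(t)&=\max_{s\leqslant t}\max\Bigl\{l_1(s),\tfrac{\sigma(s)+\delta^-(s)}2\Bigr\},&
\mu_1(t)&=\min_{s\geqslant t}\min\Bigl\{u_1(s),\tfrac{\tau(s)+\delta^+(s)}2\Bigr\},\\
\lambda_3(t)&=\max_{s\leqslant t}\max\Bigl\{l_3(s),\tfrac{\sigma(s)-\delta^+(s)}2\Bigr\},&
\mu_3(t)&=\min_{s\geqslant t}\min\Bigl\{u_3(s),\tfrac{\tau(s)-\delta^-(s)}2\Bigr\}.
\end{align*}
All these functions are increasing, and $S_1$ exchanges $(\sigma,\lambda)$ with $(-\tau,-\mu)$. Lemma \ref{lem:octagon}(b) and the monotonicity of $l_i,u_i$ give, on every level,
\begin{equation}\label{eq:sigmatau}
\sigma\leqslant l_1+u_3\leqslant\tau\qquad\text{and}\qquad\sigma\leqslant u_1+l_3\leqslant\tau .
\end{equation}
By definition we can write
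\begin{equation}\label{eq:sigma}
\sigma(t)=a_{123}(r)-b_2(r')\qquad\text{with }r\leqslant t\text{ and }r\leqslant r'.
\end{equation}

\emph{Step 1. For $i=1,3$ and all $t$,}
\begin{equation}\label{eq:half}
\lambda_i(t)\leqslant\alpha_i(t),\,\beta_i(t)\leqslant\mu_i(t).
\end{equation}
Let $s\leqslant t$. Write $\sigma(s)=a_{123}(r)-b_2(r')$ with $r\leqslant s$ and $r\leqslant r'$, and write $\delta^-(s)=a_{12}(s')-b_{23}(s'')$ with $s'\leqslant s\leqslant s''$. The increments of any $F$ between $A$ and $B$ satisfy
\begin{align*}
2h_1(t)-\sigma(s)-\delta^-(s)\geqslant{}&[h_1(t)-h_1(r)]+[h_1(t)-h_1(s')]+[h_2(r')-h_2(r)]\\
&+[h_2(s'')-h_2(s')]+[h_3(s'')-h_3(r)].
\end{align*}
The right side is $V_F(R)$ for a fixed union with $|R|\leqslant5$. By Lemma \ref{lem:test} it is nonnegative for some $F$ with $F(0,t)=B(0,t)$, and for this $F$ we have $h_1(t)\leqslant\beta_1(t)$. It is also nonnegative for some $F$ with $F(1,t)=A(1,t)$, and then $h_1(t)\leqslant\alpha_1(t)$. Together with \eqref{eq:IC} this proves \eqref{eq:half} for $\lambda_1$. The rest follows by $S_1$ and $S_2$.

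\emph{Step 2. A point $y\in O(t)$ lies on an increasing sequence in $O(1),\dots,O(q)$ if}
\begin{equation}\label{eq:good}
\lambda(t)\leqslant y\leqslant\mu(t)\qquad\text{and}\qquad\sigma(t)\leqslant y_1+y_3\leqslant\tau(t).
\end{equation}
By $S_1$ and the monotonicity of $\lambda$ and $\sigma$, it suffices to prove the following on each level $t$. If a point $y$ of the plane satisfies $y\geqslant\lambda$ and $y_1+y_3\geqslant\sigma$, then some $y'\in O(t)$ with $y'\leqslant y$ has the same two properties.

First we check that $\lambda$ satisfies the difference conditions. Write $\delta^-(t)=a_{12}(r)-b_{23}(s)$ with $r\leqslant t\leqslant s$. Since $\lambda_3(t)\leqslant\lambda_3(s)\leqslant\beta_3(s)$, we have
\[
\delta^-(t)+\lambda_3(t)\leqslant a_{12}(r)-b_2(s)=a_1(r)+\alpha_2(r)-b_2(s)\leqslant a_1(r)\leqslant\lambda_1(t).
\]
The other difference condition is symmetric. Moreover, $(l_1,l_3)\leqslant\lambda\leqslant\pi(\beta)\in O(t)$, so $\lambda$ lies in the box and $\lambda_1+\lambda_3\leqslant\sigma^+$.

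Put $z_i=\min\{y_i,u_i\}$. Then $z\geqslant\lambda$, and $z_1+z_3\geqslant\sigma$ by \eqref{eq:sigmatau}. The point
\[
z'=\bigl(\min\{z_1,z_3+\delta^+\},\ \min\{z_3,z_1-\delta^-\}\bigr)
\]
differs from $z$ in at most one coordinate and satisfies the difference conditions. Since $\lambda$ satisfies them too, $z'\geqslant\lambda$. The sum $z_1'+z_3'$ is one of $z_1+z_3$, $2z_3+\delta^+$ and $2z_1-\delta^-$, so it is at least $\sigma$ by the definition of $\lambda$. Take for $y'$ a point on the segment from $\lambda$ to $z'$ whose coordinates add up to $\max\{\sigma,\lambda_1+\lambda_3\}$. This number lies in $[\sigma^-,\sigma^+]$, so $y'\in O(t)$.

\emph{Step 3. Attaining a bound.} By $S_1$ it suffices to attain $B$ at a given point $(i_0,t)$. Write $A_j=A(j,t)$ and $B_j=B(j,t)$, and let $d$ belong to the tight system of level $t$. Then $B_j-B_i\leqslant d(i,j)\leqslant B_j-A_i$ for all $i,j$. Put
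\[
e(i,j)=d(i,i_0)+B_j-B_{i_0},\qquad d'=\min\{d,e\}.
\]
We have $d'(i,j)\geqslant B_j-B_i$, and so $d'(i,i)=0$. The inequalities
\[
d(i,j)+e(j,j')\geqslant e(i,j')\quad\text{and}\quad e(i,j)+d'(j,j')\geqslant e(i,j')
\]
show that $d'$ inherits the triangle inequality from $d$. Hence $d'$ defines a tight system $l_I'\leqslant u_I'$, with polytope $E'$ and octagon $O'$, and $\beta(t)\in E'\subseteq E(t)$.

A function on level $t$ with increments in $E'$ and value $B_{i_0}$ at $i_0$ lies between the bounds. Indeed, its value at $j$ is at most $B_{i_0}+e(i_0,j)=B_j$ and at least $B_{i_0}-d(j,i_0)\geqslant A_j$. By Step 2 and Proposition \ref{prop:lift}(a), it is therefore enough to find a $y\in O'=\pi(E')$ that satisfies \eqref{eq:good}.

If $\sigma\leqslant\beta_1+\beta_3\leqslant\tau$ on level $t$, take $y=\pi(\beta)$. Otherwise we may assume by $S_2$ that $\beta_1+\beta_3<\sigma$. We claim that
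\begin{equation}\label{eq:reach}
\sigma\leqslant u_1'+u_3'\qquad\text{and}\qquad\sigma\leqslant u_{123}'-l_2' .
\end{equation}
Let $F$ be any function between $A$ and $B$ with $F(i_0,t)=B_{i_0}$, and write $F_j=F(j,t)$. With $r,r'$ as in \eqref{eq:sigma},
\begin{equation}\label{eq:threerect}
h_1(t)+h_3(t)-\sigma\geqslant[h_1(t)-h_1(r)]+[h_3(t)-h_3(r)]+[h_2(r')-h_2(r)].
\end{equation}
By the definition of $l_I$ and $u_I$, each difference $d(i,j)-(F_j-F_i)$ is at least the $F$-volume of one possibly degenerate rectangle, which does not depend on $F$. The same is true of $d'$, because
\[
e(i,j)-(F_j-F_i)\geqslant d(i,i_0)-(F_{i_0}-F_i).
\]
Add to \eqref{eq:threerect} these estimates for $d'(0,1)$ and $d'(2,3)$, or those for $d'(0,3)$ and $d'(2,1)$. The values of $F$ on the left side cancel. Thus each of $u_1'+u_3'-\sigma$ and $u_{123}'-l_2'-\sigma$ is at least $V_F(R)$ for a fixed union with $|R|\leqslant5$. Now Lemma \ref{lem:test} gives \eqref{eq:reach}.

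By \eqref{eq:reach}, the segment from $\pi(\beta)$ to $(u_1',u_3')$ contains a point $y$ with $y_1+y_3=\sigma$. It lies in $O'$ by \eqref{eq:reach} and Lemma \ref{lem:octagon}(b), and $y\geqslant\pi(\beta)\geqslant\lambda$. Finally, \eqref{eq:sigma}, \eqref{eq:IC} and \eqref{eq:half} give
\begin{align*}
y_1&\leqslant\sigma-a_3(r)=\beta_{12}(r)-b_2(r')\leqslant\beta_1(r)\leqslant\mu_1(r)\leqslant\mu_1(t),\\
y_3&\leqslant\sigma-a_1(r)=\alpha_{23}(r)-b_2(r')\leqslant\alpha_3(r)\leqslant\mu_3(r)\leqslant\mu_3(t).
\end{align*}
So $y$ satisfies \eqref{eq:good}.
\end{proof}

\section{The finite versions of the imprecise Sklar's theorem}\label{sec:sklar}

\begin{theorem}[Imprecise Sklar's theorem for a margin with few values]\label{thm:sklar}
Let $(A,B)$ be a restricted $p$-box, where $F_X$ takes $m\leqslant5$ values and $F_Y$ is arbitrary.
\begin{enumerate}[(i)]
\item If $(A,B)$ satisfies \textup{(IC1)--(IC4)}, then it avoids sure loss.
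\item Put $N=1$ if $m\leqslant4$ and $N=5$ if $m=5$. Then $(A,B)$ satisfies \T{N} if and only if it is coherent, that is, if and only if $A=P(F_X,F_Y)$ and $B=Q(F_X,F_Y)$ for a coherent imprecise copula $(P,Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every inner grid has at most $m-1$ vertical lines. By Lemma \ref{lem:pull} we may repeat lines to get exactly three when $m\leqslant4$, and exactly four when $m=5$. Solutions on the enlarged grid restrict to solutions on the original one. Propositions \ref{prop:three}, \ref{prop:lift}(b) and \ref{prop:five} then verify the assumptions of Lemma \ref{lem:inner}. The necessity of \T{N} and the representation by $(P,Q)$ are part of \cite[Theorem 12]{OmSt2}.
\end{proof}

The next three examples are input for Lemma \ref{lem:embed}. We keep the notation $h(t)$ for increments, and we call the $k$ cells between levels $t$ and $t+1$ \emph{strip} $t$. If these cells are given a vector of weights $w(t)$, and $w(0)=w(q)=0$, then the weighted sum of their volumes is
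\begin{equation}\label{eq:parts}
\sum_{t=1}^{q-1}w(t)\cdot\bigl(h(t+1)-h(t)\bigr)=\sum_{t=1}^{q}\bigl(w(t-1)-w(t)\bigr)\cdot h(t).
\end{equation}
This equals $V_F(R)$ when the weights are the \emph{covering numbers} of $R$, which count the rectangles of $R$ containing each cell.

\begin{example}\label{ex:frame}
For $k=3$ and $q=4$ there are $\Omega$ and $(A_0,B_0)$ such that the pair passes the test of every single rectangle lying in $\Omega$, but $B_0$ is not the supremum of the $\Omega$-solutions.
\end{example}

\begin{proof}
Let $\Omega$ consist of all cells except the central one. Let $G$ have the values $(0,1,1,0)$ on levels $1$ and $4$, and $(-1,0,0,-1)$ on levels $2$ and $3$. All its volumes are zero. Put $A_0=\min\{0,G\}$ and $B_0=\max\{0,G\}$, except that $B_0(3,1)=1$. For $F$ between these bounds the total volume of $\Omega$ is $-F(3,1)$. So every $\Omega$-solution has $F(3,1)\leqslant0$.

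In Lemma \ref{lem:test} the functions $0$ and $G$ settle every case except the value $1$ at $(3,1)$. If this point is not a corner of the rectangle, use its indicator function. Otherwise the rectangle lies in the bottom strip or in the last column of cells. Its volume is then zero for the function with values $(0,1,1,1)$ on level $1$, $(-1,0,0,0)$ on level $2$, and zero elsewhere.
\end{proof}

\begin{example}\label{ex:five}
For $k=3$ and $q=5$ there are $\Omega$ and $(A_0,B_0)$ such that the pair passes every test $R$ lying in $\Omega$ with $|R|\leqslant4$, but $B_0$ is not the supremum of the $\Omega$-solutions.
\end{example}

\begin{proof}
The table lists weights and the values of three functions.
\[
\begin{array}{c|c|ccc}
t& w(t)& G_1(\cdot,t)&G_2(\cdot,t)&G_3(\cdot,t)\\ \hline
1&(1,1,1)&(0,1,1,0)&(0,-1,-1,0)&(0,1,1,0)\\
2&(1,0,1)&(-1,0,0,-1)&(1,0,0,1)&(-1,0,0,-1)\\
3&(2,1,1)&(0,1,0,-1)&(0,1,0,1)&(-2,-1,0,-1)\\
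4&(2,0,0)&(1,2,1,0)&(-1,0,-1,0)&(-1,0,1,0)\\
5& &(-1,0,0,0)&(-1,0,0,0)&(-1,0,0,0)
\end{array}
\]
Let $\Omega$ consist of the cells of positive weight. Each $G_i$ has nonnegative volume on these cells. Let $A_0$ and $B_0$ be the minimum and maximum of $0,G_1,G_2,G_3$, except that $B_0(0,5)=1/4$. By \eqref{eq:parts}, an $\Omega$-solution $F$ satisfies
\begin{align*}
0&\leqslant-h_{123}(1)+h_2(2)-h_{12}(3)+h_{23}(4)+2h_1(5)\\
&=F(0,3)-F(1,4)-2F(0,5)\leqslant-2F(0,5).
\end{align*}
So $F(0,5)\leqslant0<B_0(0,5)$.

The bounds are $-1$ and $1$ at each of the eight points
\[
(1,1),\ (2,1),\ (0,2),\ (3,2),\ (1,3),\ (3,3),\ (0,4),\ (2,4).
\]
Suppose that a nonempty union $R$ lying in $\Omega$ has multiplicity zero at all of them, and let $v(t)$ be its covering numbers. By \eqref{eq:parts}, the differences $v(t)-v(t-1)$ for $t=1,2,3,4$ are multiples of $(1,1,1)$, $(0,1,0)$, $(1,1,0)$ and $(0,1,1)$, respectively. Since $v$ vanishes outside $\Omega$, this forces $v=cw$ with an integer $c\geqslant1$. Consider the second cells of strips $1$ and $3$, the third cell of strip $2$ and the first cell of strip $4$. No rectangle lying in $\Omega$ contains two of them, and their weights add up to $5$. Hence $|R|\geqslant5$.

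In Lemma \ref{lem:test} only the value $1/4$ at $(0,5)$ is not settled by $0,G_1,G_2,G_3$. If $R$ lies in $\Omega$ and $1\leqslant|R|\leqslant4$, then $m_R(\zz)\neq0$ at one of the eight points. Let $F$ equal the sign of $m_R(\zz)$ at this point, $1/4$ at $(0,5)$, and zero elsewhere. Then $V_F(R)\geqslant1-|R|/4\geqslant0$.
\end{proof}

With one more vertical line, two increments can be carried from level to level and one can be subtracted from the other on the way. This makes Fibonacci numbers appear. We write $f_1=f_2=1$ and $f_{j+2}=f_{j+1}+f_j$.

\begin{example}\label{ex:fib}
For $k=4$ and $q=16s$, $s\geqslant1$, there are $\Omega$ and $(A_0,B_0)$ such that the pair passes every test $R$ lying in $\Omega$ with $|R|<f_{s+1}$, but there is no $\Omega$-solution.
\end{example}

\begin{proof}
Start with the vectors $W_0=(0,1)$, $P_0^0=(0,1)$ and $P_0^1=(1,1)$. Given $W_{j-1}=(\xi,\eta)$ and $P_{j-1}^e=(p,r)$, where $e\in\{0,1\}$, put
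\[
\begin{array}{lll}
W_j=(\xi+\eta,\eta),&P_j^e=(p,r-p)&\text{for odd }j,\\
W_j=(\xi,\xi+\eta),&P_j^e=(p-r,r)&\text{for even }j.
\end{array}
\]
The larger coordinate of $W_s$ is $f_{s+1}$. We claim that for $v\in\mathbb Z^2$
\begin{equation}\label{eq:fib}
v\cdot P_s^0>0\ \text{ and }\ v\cdot P_s^1>0\qquad\text{imply}\qquad v\geqslant W_s .
\end{equation}
Let $M$ be the product of the linear maps applied to $W$ in steps $2,\dots,s$. It has nonnegative integer entries and determinant $1$, so $v=M\tilde v$ for an integer vector $\tilde v$. In each step the two maps together preserve the scalar product, whence $\tilde v\cdot P_1^e=v\cdot P_s^e>0$. Since $P_1^0=(0,1)$ and $P_1^1=(1,0)$, we get $\tilde v\geqslant(1,1)=W_1$, and \eqref{eq:fib} follows.

\emph{Construction.} A \emph{block} consists of stages $1,\dots,s$ of four levels each. On it we define weights, two functions $G^0,G^1$, and one marked interval for each level. For odd $j$, with $W_{j-1}=(\xi,\eta)$ and $P^e_{j-1}=(p,r)$, stage $j$ is as follows.
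\[
\begin{array}{c|c|c|c}
\text{level}&\text{marked}&\text{increments of }G^e&\text{weights of the next strip}\\ \hline
4j-3&\{1,2,3\}&(p,\ r-p,\ -r,\ r)&(\xi+\eta,\ \eta,\ \eta,\ \eta)\\
4j-2&\{3,4\}&(p,\ r-p,\ -r,\ r)&(\xi+\eta,\ \eta,\ 0,\ 0)\\
4j-1&\{3,4\}&(p,\ r-p,\ p-r,\ r-p)&(\xi+\eta,\ \eta,\ \eta,\ \eta)\\
4j&\{2,3\}&(p,\ r-p,\ p-r,\ r-p)&(\xi+\eta,\ 0,\ 0,\ \eta)
\end{array}
\]
For even $j$ use the mirror image: exchange $\xi$ with $\eta$ and $p$ with $r$, and reverse the order of the four coordinates. The increments over a marked interval $\{i+1,\dots,i'\}$ add up to zero, so we can normalize $G^e$ to vanish at the points $i$ and $i'$ of that level. The table shows the following.
\begin{enumerate}[(a)]
\item Both $G^e$ have volume zero on all cells of positive weight within the block.
\item On the first level both $G^e$ vanish at point $3$ and equal $1$ at point $4$. On the last level the increments $(h_1,h_4)$ of $G^e$ are $P_s^e$.
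\item The weights on the two sides of a level differ by a multiple of the indicator vector of its marked interval. For the first level, the preceding weights are taken to be $(0,0,0,1)$.
\end{enumerate}

Stack four blocks, turning the second and the fourth upside down. With $W_s=(\xi,\eta)$, give the three strips that join them the weights
\[
(\xi,0,0,\eta),\qquad(0,0,0,1),\qquad(\xi,0,0,\eta).
\]
Let $\Omega$ consist of all cells of positive weight. Let $D$ be the function with values $(0,0,0,0,1)$ on every level. On the four blocks, define $A_0$ and $B_0$ as the minimum and maximum of the respective families
\begin{equation}\label{eq:families}
\{G^0,G^1\},\quad\{G^0,G^1,0\},\quad\{D-G^0,D-G^1,D\},\quad\{D-G^0,D-G^1\}.
\end{equation}

\emph{There is no $\Omega$-solution.} Suppose that $F$ is one. On the first two blocks its increments add up to zero over every marked interval. By (c) and summation by parts, the weighted sum of its volumes between levels $1$ and $8s$ equals $h_4(8s)-h_4(1)$, so this number is nonnegative. The same argument applies to $F-D$ on the last two blocks. Using also the middle joining strip and (b), we reach the contradiction
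\[
1=h_4(1)\leqslant h_4(8s)\leqslant h_4(8s+1)\leqslant h_4(16s)=0 .
\]

\emph{The tests are passed.} Let $R$ lie in $\Omega$ with $|R|<f_{s+1}$. Let $v\in\mathbb Z^2$ be the covering numbers of the two cells of $\Omega$ in the first joining strip, and let $v'$ be those in the third. Their coordinates are smaller than $f_{s+1}$. By \eqref{eq:fib} there are $e,e'\in\{0,1\}$ with $v\cdot P_s^e\leqslant0$ and $v'\cdot P_s^{e'}\leqslant0$. For $c\in\{0,1\}$ define, block by block,
\[
\Phi_c=(G^c,\ G^c,\ D,\ D-G^{e'}),\qquad\Psi_c=(G^e,\ 0,\ D-G^c,\ D-G^c).
\]
By (a) and (b), $\Phi_c$ has volume zero on all cells of $\Omega$ outside the third joining strip, and $\Psi_c$ on all those outside the first. Therefore
\[
V_{\Phi_c}(R)=-v'\cdot P_s^{e'}\geqslant0,\qquad V_{\Psi_c}(R)=-v\cdot P_s^{e}\geqslant0 .
\]
On each block these four functions run through exactly the corresponding family in \eqref{eq:families}. So their minimum is $A_0$ and their maximum is $B_0$, and Lemma \ref{lem:test} applies.
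\end{proof}

\begin{theorem}[The number of rectangles for fixed margins]\label{thm:main}
Let $F_X$ take $m$ values, $1\leqslant m\leqslant\infty$, and let $F_Y$ take infinitely many values. Consider the restricted $p$-boxes with these margins.
\begin{enumerate}[(i)]
\item The least $N$ for which \T{N} implies coherence is $1$ if $m\leqslant4$, and it is $5$ if $m=5$.
\item If $m\leqslant5$, then \T{1} implies avoiding sure loss.
\item If $m\geqslant6$, then for every $N$ there is a restricted $p$-box that satisfies \T{N} and contains no distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
The positive statements are Theorem \ref{thm:sklar}. For the others, apply Lemma \ref{lem:embed} and the remark after it to Example \ref{ex:five}, and to Example \ref{ex:fib} with $f_{s+1}>N$.
\end{proof}

For finite $m$ and $n$, let $N(m,n)$ be the least $N$ such that \T{N} implies coherence for all margins taking $m$ and $n$ values.

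\begin{theorem}[The number of rectangles for finite margins]\label{thm:finite}~
\begin{enumerate}[(i)]
\item $N(m,n)=1$ if and only if $\min\{m,n\}\leqslant4$.
\item $N(5,n)=5$ for $n\geqslant6$.
\item $N(m,n)\leqslant mn2^{mn}$ for all $m,n$, and $N(m,n)\geqslant f_{\lfloor(n-1)/16\rfloor+1}$ if $m\geqslant6$.
\end{enumerate}
In particular, $N(m,n)=2^{\Theta(n)}$ as $n\to\infty$ for each fixed $m\geqslant6$.
\end{theorem}

\begin{proof}
If $m\geqslant k+2$ and $n\geqslant q+1$, there are margins with $m$ and $n$ values that have an inner grid satisfying \eqref{eq:room}. So the lower bounds follow from Lemma \ref{lem:embed} and Examples \ref{ex:frame}, \ref{ex:five} and \ref{ex:fib}, respectively. The upper bounds in (i) and (ii) follow from Theorem \ref{thm:sklar}, since the two variables may be exchanged.

For the upper bound in (iii), note that a test on $\Ran F_X\times\Ran F_Y$ depends only on its vector $w\in\mathbb Z^{mn}$ of covering numbers. Each multiplicity is a signed sum of at most four coordinates of $w$. Divide the orthant $w\geqslant0$ into closed cones according to the signs of the multiplicities. On each cone both sides of \eqref{eq:test} are linear in $w$, so it suffices to check the extreme rays. The cone is defined by inequalities with integer coefficient vectors of Euclidean length at most $2$. By Cramer's rule and Hadamard's inequality, each extreme ray is spanned by an integer vector with coordinates at most $2^{mn-1}$. Such a vector belongs to a union of at most $mn2^{mn-1}$ cells. Hence \T{N} with $N=mn2^{mn}$ implies that all tests are passed, and \cite[Theorem 12]{OmSt2} gives coherence.
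\end{proof}

The failure at six values does not depend on the particular form of the tests.

\begin{corollary}\label{cor:local}
Let $F_X$ take at least six values and let $F_Y$ take infinitely many. For every $K$ there is a restricted $p$-box with these margins that contains no distribution, but agrees on each set of $K$ points with some coherent restricted $p$-box having the same margins.
\end{corollary}

\begin{proof}
Put $\kappa=(K+1)^2$, and take $(A,B)$ from Theorem \ref{thm:main}(iii) with $N=\kappa2^\kappa$. Any $K$ points of $\Ran F_X\times\Ran F_Y$ lie in a mesh within this set that includes the coordinates $0,1$ and has at most $\kappa$ cells. On this mesh $(A,B)$ represents a restricted $p$-box whose margins take finitely many values. It satisfies \T{N}, so it is coherent by Theorem \ref{thm:finite}(iii). Hence $A$ and $B$ agree on the mesh with the envelopes of a family of copulas. These envelopes form a coherent imprecise copula, which we compose with $F_X$ and $F_Y$.
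\end{proof}

\textbf{Remark.} Theorem \ref{thm:sklar} applies in particular to discrete imprecise copulas. They are all coherent on meshes with at most four columns of cells, and they all avoid sure loss on meshes with five. Our examples, on the other hand, use Condition \eqref{eq:room}. When both margins take finitely many values, Theorem \ref{thm:finite} therefore describes the worst margins of a given size, and we do not determine the number of rectangles for each individual pair. Nor do we determine the least $n$ for which (IC1)--(IC4) allow sure loss with six and $n$ values. Theorem \ref{thm:sklar} and Example \ref{ex:fib} with $s=2$ give $6\leqslant n\leqslant33$.

\end{document}
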